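# Qualitative Analysis of ω-Regular Objectives on s-Rectangular Robust MDPs Reduces to a Single State

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an adversarial environment picks the transition probabilities from an uncertainty set at every step. Qualitative analysis asks whether the agent can satisfy an objective with probability 1 (almost-sure), or with probability arbitrarily close to 1 (limit-sure). The existing approach for general compact sets inspects only the supports of distributions. We show that this information cannot decide parity objectives, already with four states and one ellipse.

We then solve both problems for finite s-rectangular RMDPs with arbitrary uncertainty sets, which need not be convex, closed or semialgebraic. Both reduce in polynomial time to queries about a single state. These queries can be answered in polynomial time for polytopes given by inequalities, for such polytopes cut by one ellipsoid, and for $L_p$ balls with $p$ a unary integer or $\infty$. For semidefinite-representable sets, both problems are polynomial-time Turing equivalent to exact semidefinite feasibility. The running times use the recent polynomial-time algorithm for $L_\infty$ contractions. The underlying characterization of values is independent of it, and also yields pure memoryless optimal policies for all $(s,a)$-rectangular RMDPs.

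## 1 Introduction

**Robust Markov Decision Processes.** An RMDP replaces each estimated transition distribution of an MDP by a set of candidates, and evaluates policies in the worst case (Iyengar, 2005; Nilim & El Ghaoui, 2005). In the *$(s,a)$-rectangular* model, each action has its own set. In the more general *s-rectangular* model, one set constrains all actions of a state jointly, and the environment commits before it sees the action. Confidence regions built from data lead to s-rectangular sets bounded by ellipsoids (Wiesemann et al., 2013).

**Qualitative Analysis.** Safety, liveness and fairness requirements are ω-regular, and a product with an automaton turns them into parity objectives. Asadi et al. (2025) asked how to decide whether such an objective holds with probability 1 when the uncertainty sets are general. Their plan, for compact $(s,a)$-rectangular sets, is to hide the geometry behind oracles that each concern one state.

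**Polytopic vs Curved Uncertainty.** An environment restricted to polytopes is a player with finitely many moves, namely the vertices. A curved set gives it a new ability. It may produce one event with probability $\varepsilon$ while risking another with probability only $\varepsilon^2$. If $\varepsilon$ decreases at the right speed, the first event recurs forever and the second eventually stops. Supports do not reveal this ability. It is therefore unclear whether any finite amount of information about the individual states determines the winner. We prove that it does, and we identify this information.

**Contributions.** Throughout, states and actions are finite, and the number of priorities is part of the input.

1. No algorithm that accesses the uncertainty sets only through the oracles of Asadi et al. (2025) decides almost-sure or limit-sure parity. In particular, the parity theorem in the May 2025 version of that paper does not hold for all compact sets (Proposition 3.1).
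2. For arbitrary s-rectangular sets, the value vector is characterized by a finite ranking and one test per state (Theorem 3.3). Consequently, the agent has a pure memoryless optimal policy in every $(s,a)$-rectangular RMDP.
3. For arbitrary s-rectangular sets, both qualitative problems are solvable in polynomial time with a one-state oracle (Theorem 3.5). Each query is itself an instance of these problems, so the oracle assumes nothing beyond what a solution must provide.
4. Both problems are in P for polytopes, polytopes cut by one ellipsoid, and $L_p$ balls with $p$ a unary integer or $\infty$ (Theorem 4.1). For semidefinite-representable sets they are Turing equivalent to exact semidefinite feasibility, and likewise for second-order cones (Theorem 4.2).

**Technical Novelty.** Two steps carry the work.

1. Discounted values of games with infinitely many moves can oscillate (Vigeral, 2013), so power series expansions are unavailable. We extract a ranking from their *order* alone. We then show that tests passed separately at each state, at unrelated numerical scales, combine into one submartingale.
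2. A query involves a nested sequence of limits. For the sets of Theorem 4.1, we turn it into the sign of an eigenvalue of a piecewise linear map, which records how the set touches the faces of the simplex.

**Related Works on Robust MDPs.** Asadi et al. (2026) compute parity values and prove that pure memoryless policies are optimal, for $(s,a)$-rectangular polytopes. Their argument uses the finite game on the vertices. Our counterexample concerns neither polytopes nor the reachability theorem of Asadi et al. (2025). Summable transition probabilities were used by Sproston (2018) for interval Markov chains with open intervals. The trade-off between $\varepsilon$ and $\varepsilon^2$ is familiar from games with compact action sets (Vigeral, 2013).

**Related Works on ω-regular and Qualitative Analysis.** An s-rectangular RMDP is a concurrent game in which one player may have infinitely many moves. With finitely many moves, the qualitative problems were solved by de Alfaro & Henzinger (2000) and Chatterjee et al. (2011), and the answers depend only on supports. The closest local-to-global result is due to Bordais et al. (2024). They also use games with one nontrivial state, and show for finite action sets that the existence of positional optimal strategies transfers from these to all games. We transfer the winner, with no assumption on the environment's moves or on the existence of optimal strategies.

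We borrow several tools:

- one discount factor per priority (de Alfaro et al., 2003; see also de Alfaro & Majumdar, 2004);
- lexicographic rankings and the reduction from parity to discounted games (Jurdziński, 1998; 2000; Zwick & Paterson, 1996);
- the link between logarithmic limits of convex sets and games (Akian et al., 2012; Allamigeon et al., 2018);
- repeated squaring in semidefinite programs (Tarasov & Vyalyi, 2008).

Efficient black-box algorithms for nested fixpoints are known (Hausmann & Schröder, 2021; arXiv:2612.42286), and we do not claim the step from rankings to contractions as a new technique.

## 2 Model Definition and Preliminaries

We write $\Delta(X)$ for the distributions on a finite set $X$, and $\delta[C]$ for the mass of $C$ under $\delta$. A scalar added to a vector is added to each entry.

**Robust MDPs.** An RMDP $\mathcal M=(\mathcal S,\mathcal A,\mathcal P)$ has $n$ states. Each state $s$ has a finite nonempty action set $\mathcal A(s)$ and an arbitrary nonempty set $\mathcal P(s)\subseteq\Delta(\mathcal S)^{\mathcal A(s)}$. After a history of states and actions ending in $s$, an agent policy $\sigma$ selects $\xi\in\Delta(\mathcal A(s))$, and an environment policy $\rho$ selects $\delta\in\mathcal P(s)$. An action $a$ is drawn from $\xi$, and the next state from $\delta_a$.

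The RMDP is $(s,a)$-rectangular if each $\mathcal P(s)$ is a product $\prod_a\mathcal P(s,a)$. Choosing $\delta$ is then the same as responding to the action. An agent policy is *pure memoryless* if it always plays one fixed action at each state.

**Objectives and Values.** Let $c:\mathcal S\to\{0,\dots,2k\}$ be a priority function, where without loss of generality $1\le k\le n$. A run satisfies $\mathit{Parity}(c)$ if the largest priority that it visits infinitely often is even. Reachability is the case where targets are absorbing with priority 2 and all other states have priority 1. Put
$$\mathit{Val}(s)=\sup_\sigma\inf_\rho\ \mathbb P_s^{\sigma,\rho}[\mathit{Parity}(c)].$$

**One-Step Operators.** For nonempty $B\subseteq\mathcal A(s)$ and $x\in\mathbb R^{\mathcal S}$, let
$$F_{s,B}(x)=\max_{\xi\in\Delta(B)}\ \inf_{\delta\in\mathcal P(s)}\ \sum_{a\in B}\xi_a\,\delta_a\cdot x,\qquad F_s=F_{s,\mathcal A(s)}.$$
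These maps are monotone and satisfy $F(\alpha x+\beta)=\alpha F(x)+\beta$ for $\alpha\ge0$. Hence they are 1-Lipschitz in the $L_\infty$ norm.

**Nested Limits.** A property of positive reals $t=(t_D,\dots,t_0)$ holds *eventually* if
$$\exists\varepsilon_D>0\ \forall t_D<\varepsilon_D\ \cdots\ \exists\varepsilon_0>0\ \forall t_0<\varepsilon_0:\ \text{the property holds}.$$
Eventual properties are closed under finite conjunction, insertion of unused variables, and scaling of variables by positive constants. A prefix of $t$ is *good* if the property holds eventually in the remaining variables. A good prefix stays good when it is extended by any sufficiently small number.

**Contractions.** We use the following result of OpenAI, as presented by Fearnley (2026, Theorem 4.1), after rescaling the unit cube. It is needed only for running times.

**Fact 2.1.** *Let $g$ be a $\beta$-contraction of $[-R,R]^n$ in the $L_\infty$ norm, $R\ge 2$, given by an evaluation oracle on rational points. A point within distance 1 of its fixed point can be found with time and queries polynomial in $n$, $\log R$ and $\log\frac1{1-\beta}$.*

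**Problem Statement.** Given $\mathcal M$ and $c$, compute:

1. (Limit-Sure Analysis) the states $s$ with $\mathit{Val}(s)=1$;
2. (Almost-Sure Analysis) the states from which some $\sigma$ wins with probability 1 against every $\rho$.

The two sets can differ, as they do in finite concurrent games.

## 3 Algorithm

We first determine which oracle is needed. We then characterize the values and derive the algorithms. Longer proofs are in the appendices.

### 3.1 Oracles

The two *force* oracles of Asadi et al. (2025) report whether the agent, or the environment, can give a set of states positive probability in one step. They may also be called after deleting the actions that can enter a given set, or the distributions that can leave it. All their answers are determined by the families $\{\operatorname{supp}\delta:\delta\in\mathcal P(s,a)\}$.

**Example.** Take states $s,u_0,u_1,u_2$ with one action each, where $c(s)=0$ and $c(u_i)=i$. State $s$ moves to $u_i$ with probability $p_i$, and each $u_i$ returns to $s$. Consider two compact convex sets of distributions $(p_0,p_1,p_2)$:
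$$\mathcal P^{\rm lin}=\{p_1\le p_2\},\qquad \mathcal P^{\rm ell}=\{p_1^2+p_2^2\le p_2\}.$$

**Proposition 3.1.** *The two sets have the same supports. Under $\mathcal P^{\rm lin}$ the agent wins almost-surely, and under $\mathcal P^{\rm ell}$ the value is 0. Hence the force oracles determine neither the almost-sure nor the limit-sure states.*

*Proof.* In both sets, $p_2=0$ implies $p_1=0$. Both contain the uniform distribution on each of the five supports that respect this implication.

By the conditional Borel–Cantelli lemma, almost surely $u_i$ recurs exactly when the chosen values of $p_i$ have infinite sum. Under $\mathcal P^{\rm lin}$, recurrence of $u_1$ therefore implies recurrence of $u_2$, and the agent wins.

Under $\mathcal P^{\rm ell}$, at the $j$-th visit to $s$ choose $p_1=\varepsilon$ and $p_2=2\varepsilon^2$, where $\varepsilon=1/(j+1)$. This is allowed because $\varepsilon\le1/2$. Almost surely $u_1$ recurs and $u_2$ does not. ∎

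**The One-State Oracle.** A *coloring* is a map $\kappa:\mathcal S\to\{0,\dots,D\}$. Reward even colors and penalize odd ones:
$$x^\kappa_t(u)=(-1)^{\kappa(u)}\,t_{\kappa(u)}.$$
Our oracle is
$$\mathit{win}(s,B,\kappa)=\mathit{true}\iff F_{s,B}(x_t^\kappa)>0\ \text{ eventually}.$$

To interpret it, let $\mathcal M(s,B,\kappa)$ be the RMDP that repeats the decision at $s$ forever. It has a hub of priority 0, with actions $B$ and the uncertainty set of $s$. Outcome $u$ leads to a state of priority $\kappa(u)$, which returns to the hub. Order the colors by $\dots\prec3\prec1\prec0\prec2\prec4\prec\dots$.

**Lemma 3.2.** *For every RMDP, the following hold.*

1. *(Dichotomy) For each $b\in\mathbb R^{\mathcal S}$, the number $F_{s,B}(b+x_t^\kappa)$ is eventually positive or eventually negative.*
2. *(Monotonicity) If $\kappa\preceq\kappa'$ pointwise, then $\mathit{win}(s,B,\kappa)$ implies $\mathit{win}(s,B,\kappa')$.*
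3. *(Meaning) If $\mathit{win}(s,B,\kappa)$ is true, the agent wins $\mathcal M(s,B,\kappa)$ almost-surely. Otherwise its value is 0.*
4. *(Product Sets) In the $(s,a)$-rectangular case, $\mathit{win}(s,B,\kappa)$ holds iff there are $a\in B$ and $L<\infty$ such that, for all odd $j$ and all $\delta\in\mathcal P(s,a)$,*
$$\delta[\kappa=j]\le L\cdot\delta[\kappa\text{ is even and }\kappa>j].$$

**Example.** Color $u_i$ with $i$. Under $\mathcal P^{\rm lin}$, the expression $t_0p_0-t_1p_1+t_2p_2$ is positive once $t_1<t_2$. Under $\mathcal P^{\rm ell}$, the choice $\varepsilon=t_1/(4t_2)$ makes it at most $t_0-t_1^2/(8t_2)$, which is eventually negative.

### 3.2 Values

A *ranking* gives each state a vector $r(u)=(r_k(u),\dots,r_1(u))\in\mathbb N^k$. Only the order within each coordinate matters, so we may assume that all entries are below $n$.

Let $\mathit{lev}(s,u)$ be the largest $\ell$ with $r_\ell(u)\ne r_\ell(s)$, or 0 if there is none. With $\ell=\mathit{lev}(s,u)$, define
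$$e^r_s(u)=\begin{cases}0&\ell=0,\\ 2\ell& r_\ell(u)>r_\ell(s),\\ 2\ell-1& r_\ell(u)<r_\ell(s),\end{cases}\qquad \kappa_s(u)=\max\{c(s),e^r_s(u)\}.$$
A vector $v\in[0,1]^{\mathcal S}$ is *certified* if some ranking satisfies, at every $s$ with $v(s)>0$,
$$F_s\big(v-v(s)+x_t^{\kappa_s}\big)>0\quad\text{eventually}.\tag{1}$$

**Theorem 3.3.** *For every s-rectangular RMDP and priority function, the following hold.*

1. *(Soundness) If $v$ is certified, then $v\le\mathit{Val}$. If also $v>0$ everywhere, the agent wins almost-surely from every state.*
2. *(Completeness) $\mathit{Val}$ is certified.*
3. *(Policies) If the RMDP is $(s,a)$-rectangular, one pure memoryless agent policy attains $\mathit{Val}$ at all states.*

The environment has no such guarantee. Under $\mathcal P^{\rm ell}$, it loses almost surely if it always uses the same distribution.

### 3.3 Parity

For qualitative analysis, the real vector $v$ can be eliminated. For $W\subseteq\mathcal S$, let $\kappa_s^W$ equal $\kappa_s$ on $W$ and $2k+1$ elsewhere. Call $W$ *ranked* if some ranking makes $\mathit{win}(s,\mathcal A(s),\kappa_s^W)$ true for all $s\in W$.

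**Lemma 3.4.** *The set $\{s:\mathit{Val}(s)=1\}$ is the largest ranked set.*

To find this set, we encode rankings as numbers. Put $N=4n$, $\Theta=N^{2k}$, and
$$\theta(0)=0,\quad\theta(2\ell)=N^{2\ell-1},\quad\theta(2\ell-1)=-N^{2\ell}\ \ (1\le\ell\le k),\quad\theta(2k+1)=-\infty.$$
Call $e:\mathcal S\to\{0,\dots,2k+1\}$ *winning at $s$* if $\mathit{win}(s,\mathcal A(s),\max\{c(s),e\})$ holds. Define
$$G_s(y)=\max_{e\text{ winning at }s}\ \min_{u\in\mathcal S}\ \big(y(u)-\theta(e(u))\big).$$
Appendix C shows that $G_s$ is finite and can be evaluated with $O(nk)$ oracle calls.

**Algorithm 1: $\mathit{LSParity}(\mathcal M,c)$**

1. Set $\beta=1-1/(n(2n\Theta+4))$.
2. Compute $y$ within distance 1 of the fixed point of $y\mapsto G(\beta y)$.
3. Return $\{s:y(s)\ge-n\Theta-1\}$.

**Algorithm 2: $\mathit{ASParity}(\mathcal M,c)$**

1. Set $U=\mathcal S$.
2. At each $s\in U$, keep the actions $a$ with $\delta_a[U]=1$ for all $\delta\in\mathcal P(s)$.
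3. Make every state outside $U$, and every state left without actions, absorbing with priority 1.
4. Let $U'$ be the output of $\mathit{LSParity}$ on this RMDP.
5. If $U'=U$, return $U$. Otherwise set $U=U'$ and go to step 2.

**Theorem 3.5.** *For every s-rectangular RMDP given with the oracle $\mathit{win}$, and every priority function, the following hold.*

1. *(Correctness) $\mathit{LSParity}$ returns the limit-sure states, and $\mathit{ASParity}$ returns the almost-sure states.*
2. *(Oracle Complexity) Both use time and oracle calls polynomial in the number of state-action pairs.*
3. *(Almost-Sure vs Limit-Sure) In the $(s,a)$-rectangular case, the two outputs coincide.*

**Remark 3.6.** For a fixed number of priorities, $1/(1-\beta)$ is polynomial in $n$. Plain iteration then replaces Fact 2.1 in Algorithm 1.

## 4 Oracles for Standard Uncertainty Sets

Call a nonempty uncertainty set *standard* if it is given by rational data in one of these forms:

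- a polytope, described by linear inequalities that may use auxiliary variables;
- such a polytope intersected with one convex quadratic inequality in $\delta$;
- a ball $\{\delta\in\Delta(\mathcal S)^{\mathcal A(s)}:\|\delta-\bar\delta\|_p\le R\}$ around a tuple of distributions $\bar\delta$, optionally restricted to the support of $\bar\delta$. The norm is entrywise, and $p$ is $\infty$ or a positive integer in unary.

**Theorem 4.1.** *Suppose that every $\mathcal P(s)$ is standard, or is a product of standard sets $\mathcal P(s,a)$. Then $\mathit{win}$ is computable in polynomial time. Hence almost-sure and limit-sure parity are in P for these RMDPs.*

Wider convex classes, which include intersections of many ellipsoids, are exactly as hard as their feasibility problems. *Exact semidefinite feasibility* asks whether a rational linear matrix inequality has a real solution.

**Theorem 4.2.** *Suppose that each $\mathcal P(s)$ is given as a projection of the solution set of a rational linear matrix inequality. Then almost-sure and limit-sure parity are polynomial-time Turing equivalent to exact semidefinite feasibility. The same holds with second-order cone constraints on both sides.*

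## 5 Conclusion and Future Work

Supports do not determine the qualitative behavior of an RMDP, but the outcomes of its one-state games do. This holds for all s-rectangular uncertainty sets and gives polynomial-time algorithms for the standard ones. We have not optimized the polynomials or implemented the algorithms. Our policies for s-rectangular sets use unbounded memory, and finding compact descriptions of them is a natural next step.

## A Proof of Lemma 3.2

Item 3 is proved at the end of Appendix B and is not used before then.

**(Dichotomy)** Consider a property of $t$ whose truth value is monotone in each coordinate, in a direction that depends only on the coordinate. For fixed $t_D,\dots,t_1$, its truth value is constant for small $t_0$. This limiting truth value is again monotone in each remaining coordinate. By induction, the property or its negation holds eventually.

The function $f(t)=F_{s,B}(b+x_t^\kappa)$ is nondecreasing in even coordinates and nonincreasing in odd ones. So if neither $f>0$ nor $f<0$ holds eventually, then $f=0$ eventually. Let $t'$ be $t$ with even coordinates doubled and odd coordinates halved. Then also $f(t')=0$ eventually. But $x^\kappa_{t'}$ strictly exceeds $x^\kappa_t$ in every entry, so $f(t')>f(t)$, a contradiction.

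**(Monotonicity)** Eventually $t_D>\dots>t_0$, and then $x_t^\kappa\le x_t^{\kappa'}$.

**(Product Sets)** Here $F_{s,B}=\max_{a\in B}F_{s,\{a\}}$. By the dichotomy, this maximum is eventually positive iff one of its terms is. Fix $a$.

If the stated inequalities hold, then eventually the rewards cover the penalties for all $\delta$ simultaneously. Thus $F_{s,\{a\}}(x_t^\kappa)\ge0$ eventually, and the dichotomy makes this strict.

Conversely, fix an odd $j$ and a good prefix $t_D,\dots,t_j$. Letting the other variables tend to 0 gives $t_j\delta[\kappa=j]\le\sum_{i>j\text{ even}}t_i\delta[\kappa=i]$ for all $\delta\in\mathcal P(s,a)$. ∎

## B Proof of Theorem 3.3

We treat both players together. Let $F_s^\sharp(x)=-F_s(-x)=\min_\xi\sup_\delta\sum_a\xi_a\delta_a\cdot x$. A vector is *dually certified* if it is certified with $F^\sharp$, $c+1$ and $k+1$ in place of $F$, $c$ and $k$.

Put $m(s)=\lfloor c(s)/2\rfloor+1$, so that $c(s)\in\{2m(s)-2,\,2m(s)-1\}$. Then $\kappa_s(u)=e_s^r(u)$ if $\mathit{lev}(s,u)\ge m(s)$, and $\kappa_s(u)=c(s)$ otherwise.

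### B.1 From rankings to policies

Let $r$ certify $v$. Introduce variables in the order
$$\eta_{k,n},\dots,\eta_{k,0},\ \eta_{k-1,n},\dots,\eta_{k-1,0},\ \dots,\ \eta_{1,n},\dots,\eta_{1,0}.$$
The variables $\eta_{\ell,\cdot}$ form *block* $\ell$. For $1\le m\le k+1$, put
$$H_m(u)=v(u)+\sum_{\ell\ge m}\eta_{\ell,r_\ell(u)}.$$

**Lemma B.1.** *Eventually in $\eta$, every $s$ with $v(s)>0$ satisfies $F_s(H_{m(s)})\ge H_{m(s)}(s)$, with strict inequality if $c(s)$ is odd.*

*Proof.* Fix $s$ and let $m=m(s)$. For $\ell\ge m$, substitute
$$t_{2\ell}=\tfrac12\eta_{\ell,r_\ell(s)+1},\qquad t_{2\ell-1}=\eta_{\ell,r_\ell(s)}.$$
These are distinct variables in the correct order. If $c(s)$ is odd, (1) involves no other variable, so it holds eventually in $\eta$. If $c(s)$ is even, the only other variable is $t_{2m-2}$. We set it to 0, and by continuity (1) holds eventually with "$\ge$".

Eventually each $\eta$ variable is at most a third of its predecessor. It is then at least twice the sum of all later variables. Let $\ell=\mathit{lev}(s,u)$. The number $H_m(u)-H_m(s)-(v(u)-v(s))$ is therefore:

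- at least $t_{2\ell}$, if $\ell\ge m$ and $r_\ell(u)>r_\ell(s)$;
- at least $-t_{2\ell-1}$, if $\ell\ge m$ and $r_\ell(u)<r_\ell(s)$;
- zero, if $\ell<m$.

Thus $H_m-H_m(s)\ge v-v(s)+x_t^{\kappa_s}$. Apply $F_s$, and take the conjunction over $s$. ∎

**Lemma B.2.** *If $v$ is certified, then $\mathit{Val}\ge v$, and if also $v>0$ everywhere, the agent wins almost-surely. If $v$ is dually certified, then $\mathit{Val}\le1-v$.*

*Proof.* Fix $\varepsilon>0$. The agent maintains a tuple $\eta$ all of whose prefixes are good for Lemma B.1. Initially all entries are at most $\varepsilon$. Let $H^i_m$ denote the potentials at time $i$, let $m_i=m(s_i)$, and let $T$ be the first time with $v(s_T)=0$.

At time $i<T$, the agent plays a distribution attaining $F_{s_i}(H^i_{m_i})$. She keeps the blocks $\ell\ge m_i$. She replaces the lower blocks by new ones with entries at most $\varepsilon2^{-i-1}$, keeping all prefixes good. Define
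$$X_i=H_1^i(s_i),\qquad b_i=X_i-H^i_{m_i}(s_i),\qquad g_i=F_{s_i}(H^i_{m_i})-H^i_{m_i}(s_i)\ge0.$$

The loss $b_i$ consists of one entry from each discarded block. Each block is discarded at most once, and at most $k$ blocks are created per step. Hence $\sum_ib_i\le2k\varepsilon$ on every run. Since $H_1^{i+1}\ge H^i_{m_i}$, every environment policy gives, for $i<T$,
$$\mathbb E[X_{i+1}\mid\text{history}]\ge X_i-b_i+g_i-\varepsilon2^{-i}.\tag{2}$$
The last term is needed only in the dual case. Summing (2) and using $X_{\min(i,T)}\le\mathbf 1_{T>i}+k\varepsilon$, we obtain
$$\mathbb P[T=\infty]\ \ge\ v(s_0)-(3k+2)\varepsilon+\mathbb E\sum_{i<T}g_i.\tag{3}$$
In particular, $\sum_{i<T}g_i$ is almost surely finite.

Suppose that $T=\infty$ and the largest recurring priority is an odd number $2m-1$. From some time on, $m_i\le m$, so $H^i_m$ no longer changes. A recurring state of priority $2m-1$ then contributes the same positive gain infinitely often. This event has probability 0.

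So the agent wins almost surely on $\{T=\infty\}$. Letting $\varepsilon\to0$ in (3) gives $\mathit{Val}\ge v$. If $v>0$ everywhere, then $T=\infty$ always.

For the dual claim, fix any agent policy $\sigma$. Each history determines the distribution that $\sigma$ plays. The environment can therefore choose $\delta$ so that the expectation of $H^i_{m_i}$ at the next state is at least $F^\sharp_{s_i}(H^i_{m_i})-\varepsilon2^{-i}$. Lemma B.1 applies equally to $F^\sharp$, so (2) holds. The same argument shows that $\mathit{Parity}(c+1)$, the complement of $\mathit{Parity}(c)$, has probability at least $v(s_0)-(3k+2)\varepsilon$. ∎

### B.2 From discounting to rankings

**Lemma B.3.** *There is a certified vector $v$ such that $1-v$ is dually certified.*

*Proof.* For $\lambda=(\lambda_{2k},\dots,\lambda_0)\in(0,1)^{2k+1}$, let $y_\lambda\in[0,1]^{\mathcal S}$ be the unique solution of
$$y(s)=\lambda_{c(s)}\mathbf 1_{c(s)\text{ even}}+(1-\lambda_{c(s)})F_s(y).\tag{4}$$
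The right-hand side is a monotone contraction of $[0,1]^{\mathcal S}$. It is nondecreasing in the even-indexed parameters and nonincreasing in the odd-indexed ones. These monotonicities pass to $y_\lambda$ and to its limits. Hence the following limits exist:
$$Y_1=\lim_{\lambda_0\to0}y_\lambda,\qquad Y_{\ell+1}=\lim_{\lambda_{2\ell}\to0}\ \lim_{\lambda_{2\ell-1}\to0}Y_\ell.$$
The vector $Y_\ell$ depends on $\lambda_{2k},\dots,\lambda_{2\ell-1}$, and $v=Y_{k+1}$ is constant. With $m=m(s)$, taking limits in (4) gives
$$Y_m(s)=F_s(Y_m)\ \ (c(s)\text{ even}),\qquad Y_m(s)=(1-\lambda_{2m-1})F_s(Y_m)\ \ (c(s)\text{ odd}).\tag{5}$$

*The ranking.* Fix an ultrafilter $\mathcal U$ on $(0,1)$ that contains every interval $(0,\varepsilon)$. A property holds *for most $\lambda$* if it holds for a $\mathcal U$-set of $\lambda_{2k}$, then for a $\mathcal U$-set of $\lambda_{2k-1}$, and so on. This notion is closed under finite conjunction and includes all eventual properties. Moreover, every property or its negation holds for most $\lambda$.

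For each $\ell$, the entries of $Y_\ell-v$ are therefore in one fixed weak order for most $\lambda$. Let $r_\ell$ represent that order.

*The local test.* Fix $s$ with $v(s)>0$, let $m=m(s)$, and put
$$d_\ell(u)=(Y_\ell-v)(u)-(Y_\ell-v)(s).$$
For most $\lambda$, we have $Y_m(s)>0$, and each $d_\ell(u)$ with $\ell\le k$ has the sign of $r_\ell(u)-r_\ell(s)$. Call a prefix of $\lambda$ good if these statements hold for most of its completions. Note that $d_{k+1}=0$.

Suppose that (1) fails. By the dichotomy, its left-hand side is eventually negative, and good prefixes of $t$ will refer to this property. For $\ell=k,\dots,m$, we extend good prefixes of $t$ and $\lambda$ down to index $2\ell-1$ so that
$$d_\ell(u)<x_t^{\kappa_s}(u)\quad\text{whenever }\mathit{lev}(s,u)\ge\ell.\tag{6}$$
Each extension has three steps.

1. Choose $t_{2\ell}$ so that the prefix stays good.
2. Choose $\lambda_{2\ell},\lambda_{2\ell-1}$. As they tend to 0, $d_\ell$ tends to $d_{\ell+1}$. So for most choices, (6) holds at levels above $\ell$. States at level $\ell$ have $d_{\ell+1}(u)=0$, so for most choices they satisfy $d_\ell(u)<t_{2\ell}$. Take such a choice that keeps the prefix good.
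3. Choose $t_{2\ell-1}$ so that the prefix stays good and $t_{2\ell-1}<|d_\ell(u)|$ for all $u$ at level $\ell$.

This establishes (6). If $c(s)$ is odd, (5) shows that $g=F_s(Y_m)-Y_m(s)$ is positive, and in the very last step we also require $t_{2m-1}<g$. Now complete $t$ so that the left-hand side of (1) is negative.

We have $Y_m-Y_m(s)=v-v(s)+d_m$, and $d_m(u)=0$ when $\mathit{lev}(s,u)<m$. If $c(s)$ is even, then $d_m\le x_t^{\kappa_s}$, so by (5) the left-hand side of (1) is at least 0. If $c(s)$ is odd, then $d_m-t_{2m-1}\le x_t^{\kappa_s}$, so it is at least $g-t_{2m-1}>0$. Both cases are contradictions. Hence $v$ is certified.

Finally, $1-y_\lambda$ solves (4) for $F^\sharp$ and $c+1$, with the indices of $\lambda$ shifted by one. Its iterated limit is $1-v$. The same argument shows that $1-v$ is dually certified. ∎

**Proof of Theorem 3.3.** Item 1 is part of Lemma B.2. That lemma also shows that the vector of Lemma B.3 equals $\mathit{Val}$, which gives item 2.

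For item 3, recall that $F_s=\max_aF_{s,\{a\}}$. By the dichotomy, at each state of positive value a single action satisfies (1) for $v=\mathit{Val}$. Keep only this action, and keep one arbitrary action at the other states. The resulting RMDP has only one agent policy, and the same ranking certifies $v$ in it. By item 1, this policy guarantees $v$. ∎

**Proof of Lemma 3.2(3).** Suppose that the oracle returns true. Give the hub the rank $(1,\dots,1)$, and give the same rank to states of priority 0. A state of priority $j>0$ differs from the hub only at level $\lceil j/2\rceil$, where its entry is 2 for even $j$ and 0 for odd $j$.

The hub then sees each successor with its own priority as color, and each successor sees the hub with an even color. So the constant vector 1 is certified.

If the oracle returns false, the dichotomy shows that the dual operator of the hub is eventually positive on $x_t^{\kappa+1}$. The same construction for the shifted priorities dually certifies the constant vector 1. In both cases, apply Lemma B.2. ∎

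## C Proofs of Lemma 3.4 and Theorem 3.5

**Proof of Lemma 3.4.** Let $W=\{s:\mathit{Val}(s)=1\}$, and take a ranking that certifies $\mathit{Val}$. For $s\in W$, eventually $\mathit{Val}-1+x_t^{\kappa_s}\le x_t^{\kappa_s^W}$. Indeed, the two vectors agree on $W$, and $\mathit{Val}-1$ is negative elsewhere. So $W$ is ranked.

Conversely, let $W$ be ranked and $s\in W$. Fix a good value $\tau$ of $t_{2k+1}$, multiply $x_t^{\kappa_s^W}$ by $2/\tau$, and rescale the remaining variables. It follows that $F_s$ is eventually positive on the vector that equals $x_t^{\kappa_s}$ on $W$ and $-2$ elsewhere. This vector is eventually at most $\mathbf 1_W-1+x_t^{\kappa_s}$. Thus $\mathbf 1_W$ is certified, and $\mathit{Val}=1$ on $W$. ∎

**Proof of Theorem 3.5.** The constant coloring $2k$ is winning at every state, and the constant coloring $2k+1$ is not. So $G$ is finite.

It is the operator of the following finite deterministic game. At $s$, Max chooses a coloring $e$ that is winning at $s$. Min chooses the next state $u$ among those with $e(u)\ne2k+1$. Max receives $-\theta(e(u))$, an integer of absolute value at most $\Theta$.

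**Claim 1.** *A set $W$ is ranked iff there are $y\in\mathbb R^W$ and colorings $e_s$, winning at $s$ for $s\in W$, such that*
$$e_s(u)\ne2k+1\ \Longrightarrow\ u\in W\ \text{ and }\ y(u)-y(s)\ge\theta(e_s(u)).\tag{7}$$

Given a ranking, put $y=\sum_\ell2N^{2\ell-1}r_\ell$. Let $e_s$ equal $e_s^r$ on $W$ and $2k+1$ elsewhere. The levels below $\ell$ contribute at most $N^{2\ell-1}$ to $|y(u)-y(s)|$. An increase at level $\ell=\mathit{lev}(s,u)$ therefore gives a difference of at least $N^{2\ell-1}$. A decrease gives at least $-2nN^{2\ell-1}\ge-N^{2\ell}$. So (7) holds.

Conversely, suppose that (7) holds, and sort the values of $y$. Let $r_1(u)$ count the positive gaps between consecutive values up to $y(u)$. For $\ell\ge2$, let $r_\ell(u)$ count those gaps that exceed $N^{2\ell-2}$. Rank the states outside $W$ arbitrarily. Each $r_\ell$ is nondecreasing in $y$, and there are three cases.

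- If $e_s(u)=0$, then $y(u)\ge y(s)$, so no coordinate decreases from $s$ to $u$.
- If $e_s(u)=2\ell>0$, some gap between $y(s)$ and $y(u)$ exceeds $N^{2\ell-2}$. So $r_\ell$ increases and no coordinate decreases.
- If $e_s(u)=2\ell-1$ with $\ell\le k$, then $y(u)\ge y(s)-N^{2\ell}$. So no coordinate above $\ell$ decreases.

In each case $e_s(u)\preceq e_s^r(u)$. The map $j\mapsto\max\{c(s),j\}$ preserves $\preceq$, and $2k+1$ is the least color. Lemma 3.2(2) now proves the claim.

**Claim 2.** *The largest ranked set is the set $W^+$ of states with nonnegative mean-payoff value.*

Under (7), Max keeps all partial sums bounded below from $W$, so $W\subseteq W^+$. Conversely, both players of a finite mean-payoff game have positional optimal strategies (Ehrenfeucht & Mycielski, 1979). That of Max keeps plays from $W^+$ inside $W^+$ and allows no negative cycle there. Let $y(s)$ be the least weight of a finite path from $s$ under this strategy. Then (7) holds.

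**(Correctness of Algorithm 1)** The fixed point $y^*$ of $y\mapsto G(\beta y)$ is the discounted value of the game. The discounted payoff equals $(1-\beta)\sum_{i\ge1}\beta^{i-1}\Sigma_i$, where $\Sigma_i$ is the total of the first $i$ rounds.

Split these rounds into cycles of at most $n$ rounds and fewer than $n$ remaining rounds. From $W^+$, Max ensures $\Sigma_i\ge-n\Theta$. From the other states, Min ensures that each cycle has weight at most $-1$, so $\Sigma_i\le n\Theta+1-i/n$. Hence $y^*\ge-n\Theta$ on $W^+$, while elsewhere
$$y^*\le n\Theta+1-\frac1{n(1-\beta)}=-n\Theta-3.$$
So Algorithm 1 returns $W^+$, which is the limit-sure set by Lemma 3.4.

**(Correctness of Algorithm 2)** We show that $U$ always contains the almost-sure states. Let $\sigma$ win almost-surely from some state. Every history that has positive probability under $\sigma$ and some $\rho$ ends in an almost-sure state. Otherwise the environment could switch to a spoiling policy after that history.

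So after such histories, $\sigma$ uses only actions that stay among the almost-sure states for every $\delta$. These actions survive step 2. Thus $\sigma$ still wins in the modified RMDP, and its initial state belongs to $U'$.

At termination, the kept actions define an RMDP on $U$ with value 1 everywhere. By Theorem 3.3(1,2), the agent wins it almost-surely.

**(Oracle Complexity)** For $z\in\mathbb R$, let $e^z(u)$ be the $\prec$-greatest color $j$ with $\theta(j)\le y(u)-z$. Since $\theta$ increases along $\prec$, monotonicity shows that $G_s(y)\ge z$ iff $e^z$ is winning at $s$. To evaluate $G_s(y)$, it suffices to test the $O(nk)$ finite candidates $z=y(u)-\theta(j)$.

The map $y\mapsto G(\beta y)$ is a $\beta$-contraction of the cube of radius $\Theta/(1-\beta)$, so Fact 2.1 applies. Algorithm 2 runs at most $n+1$ rounds, since $U'\subseteq U$. Its test in step 2 is the query $\mathit{win}(s,\{a\},\mathbf 1_{\mathcal S\setminus U})$.

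**(Almost-Sure vs Limit-Sure)** This follows from Theorem 3.3(3). ∎

## D Proof of Theorem 4.1

Fix a query $(s,B,\kappa)$. For product sets, it is the disjunction of the single-action queries. So we may assume that $P=\mathcal P(s)$ is standard. Write $P=\{\delta\in Q:q(\delta)\le0\}$, where $Q$ is a polytope and
$$q=f_0+\sum_{h\ge1}\gamma_h|f_h|^p.$$
Here the $f_h$ are rational affine functions, the $\gamma_h$ are positive rationals, and $p\ge2$. For polytopes, including $L_1$ and $L_\infty$ balls, take $q=-1$ and $p=2$. For convex quadratics, complete squares.

For a set $C$ of coordinates, let $Q_C$ be the face of $Q$ on which they vanish. If it is nonempty, a rational minimizer of $q$ on $Q_C$ is computable in polynomial time. For $p=2$ this is exact convex quadratic programming (Kozlov et al., 1980). For a ball, convexity shows that each row should spread the removed mass equally over its remaining allowed entries, as in Asadi et al. (2025).

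If $\min_Qq=0$, strict convexity shows that $P$ consists of the points of $Q$ at which every $f_h$ has the same value as at a minimizer. This is a polytope. So we may assume $\min_Qq<0$.

A coordinate then vanishes identically on $P$ iff it does on $Q$. Let $I\subseteq B\times\mathcal S$ be the set of coordinates that do not. Let $K$ be the cone generated by $P$. For $b\in I$ and $w\in(0,\infty)^I$, put
$$\Pi_b(w)=\max\{z_b: z\in K,\ z_{b'}\le w_{b'}\text{ for all }b'\in I\}.$$
Below, $\lesssim$ and $\asymp$ hide positive constants that do not depend on $w$. The algorithm never needs these constants.

### D.1 The logarithmic shape of a standard set

**Lemma D.1.** *Let $l_1,\dots,l_M$ be linear forms that are nonnegative on a polyhedral cone, with $l_1$ not identically zero on it. Given positive bounds $w_i$, let $w^*$ be the least bound such that the equations $l_i=0$, for all $i$ with $w_i\le w^*$, force $l_1=0$ on the cone. Then the maximum of $l_1$ on the cone subject to all $l_i\le w_i$ is $\asymp w^*$.*

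*Proof.* Each generator of the cone on which $l_1$ is positive has $\sum_{w_i\le w^*}l_i>0$. There are finitely many generators, so $l_1\lesssim\sum_{w_i\le w^*}l_i\lesssim w^*$.

By minimality, some point of the cone has $l_1>0$ and $l_i=0$ whenever $w_i<w^*$. Fix one such point for each index set that can occur, and scale it by a small constant times $w^*$. ∎

The number $w^*$ can be found by sorting and linear programming.

**Lemma D.2.** *There are functions $\pi_b:\mathbb R^I\to\mathbb R$, computable in polynomial time at rational points, such that $\log\Pi_b(\exp\omega)-\pi_b(\omega)$ is bounded. Each is a minimum of maxima of forms $\frac1\nu\omega_{b'}+(1-\frac1\nu)\omega_{b''}$, where $\nu\in\{2,p\}$ and possibly $b'=b''$.*

*Proof.* Write points of the cone over $Q$ as $z=\mu\delta$ with $\delta\in Q$. The mass $\mu=\mu(z)$ is linear in $z$. Extend each affine function $f$ linearly by $f(z)=\mu f(\delta)$.

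Sort $I$ by increasing $w$, breaking ties in a fixed way. Let $C_i$ contain the first $i$ coordinates, and let $q_i=\min_{Q_{C_i}}q$, with $\min\varnothing=\infty$. This sequence is nondecreasing, with $q_0<0$ and $q_{|I|}=\infty$.

Let $i$ be the first index with $q_i\ge0$, and let $j$ be the first with $q_j>0$. Let $\alpha\le\alpha'$ be the $i$-th and $j$-th smallest bounds. Fix $\delta^\circ\in Q_{C_{i-1}}$ with $q(\delta^\circ)<0$.

By compactness, the coordinates in $C_j$ have a sum bounded away from 0 on $P$. So every $z$ that is feasible for $\Pi_b(w)$ has $\mu(z)\lesssim\alpha'$. We compare $\Pi_b(w)$ with the maximum of $z_b$ under the polyhedral constraints
$$z\in\operatorname{cone}Q,\qquad z\le w\text{ on }I,\qquad\mu(z)\le\alpha'.\tag{8}$$

*Case $i=j$.* Every point feasible for $\Pi_b(w)$ satisfies (8) after scaling by a constant. Conversely, if $z$ satisfies (8), convexity of $q$ gives $z+\Lambda\alpha\delta^\circ\in K$ for a large constant $\Lambda$. This point is at most $(1+\Lambda)w$ on $I$. So the two maxima agree up to constants.

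*Case $i<j$.* Let $\delta^*$ minimize $q$ on $Q_{C_{j-1}}$. Then $q(\delta^*)=0$, and $\delta^*$ also minimizes $q$ on $Q_{C_i}$. Define
$$g(\delta)=\nabla q(\delta^*)\cdot(\delta-\delta^*),\qquad \tilde f_h=f_h-f_h(\delta^*).$$
Put $\nu_h=p$ if $f_h(\delta^*)=0$, and $\nu_h=2$ otherwise. Taylor's theorem and strict convexity of $|\cdot|^p$ give, on the bounded set $Q$,
$$q-g\ \asymp\ \sum_{h\ge1}|\tilde f_h|^{\nu_h}.\tag{9}$$
Add to (8) the constraints
$$g(z)\le0,\qquad|\tilde f_h(z)|\le\alpha^{1/\nu_h}(\alpha')^{1-1/\nu_h}\quad(h\ge1).\tag{10}$$

Since $g\ge0$ on $Q_{C_i}$, checking the vertices of $Q$ gives $-g(z)\lesssim\sum_{b'\in C_i}z_{b'}$. If $z$ is feasible for $\Pi_b(w)$, then (9) gives $g(z)\le0$ and
$$|\tilde f_h(z)|^{\nu_h}\lesssim-g(z)\,\mu(z)^{\nu_h-1}\lesssim\alpha\,(\alpha')^{\nu_h-1}.$$
So a constant multiple of $z$ satisfies (8) and (10).

Conversely, let $z$ satisfy (8) and (10). For a constant $\Lambda\ge1$, put
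$$z'=z+\alpha\delta^\circ+\Lambda\alpha'\delta^*=\mu'\delta'.$$
Then $z'\ge z$, and $z'\le(2+\Lambda)w$ on $I$. Moreover,
$$g(z')\le\alpha\,q(\delta^\circ),\qquad \mu'\ge\Lambda\alpha',\qquad|\tilde f_h(z')|\lesssim\alpha^{1/\nu_h}(\alpha')^{1-1/\nu_h},$$
with constants independent of $\Lambda$. By (9), $\mu'q(\delta')\le\alpha\,q(\delta^\circ)+O(\alpha/\Lambda)$. This is negative for large $\Lambda$, so $z'\in K$. Again the two maxima agree up to constants.

There are finitely many sorted orders, so all constants can be chosen uniformly. Apply Lemma D.1, with extra variables that bound the absolute values in (10). Define $\pi_b(\omega)=\log w^*$ for $w=\exp\omega$. It equals one of the stated forms, and its computation needs only the logarithms of the bounds.

The construction gives $\pi_b(T\omega)=T\pi_b(\omega)$ for $T>0$. Therefore $\pi_b(\omega)=\lim_{T\to\infty}T^{-1}\log\Pi_b(\exp(T\omega))$. Since $\Pi_b$ is monotone and homogeneous, this limit is 1-Lipschitz. A continuous function on $\mathbb R^I$ that agrees at each point with one of finitely many linear forms is a minimum of maxima of them (Ovchinnikov, 2002). ∎

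### D.2 Answering the query

Let $O_a=\{u:(a,u)\in I,\ \kappa(u)\text{ odd}\}$. If some $O_a$ is empty, action $a$ shows that the answer is true. Otherwise define
$$\Gamma(t)=\inf_{m\in(0,\infty)^B}\ \max_{a\in B,\ u\in O_a}\frac{t_{\kappa(u)}\,\Pi_{(a,u)}(w)}{m_a},\qquad\text{where } w_{(a',u')}=\frac{m_{a'}}{t_{\kappa(u')}}.$$

**Claim 1.** *If the answer is false, then eventually $\Gamma(t)\ge1/n$. If it is true, then for every $L>0$, eventually $\Gamma(t)\le|I|/L$.*

If the answer is false, the dichotomy and the minimax theorem eventually give $\delta\in P$ with $\delta_a\cdot x_t^\kappa<0$ for all $a\in B$. Given $m$, scale $\delta$ to a point $z$ with $z\le w$ on $I$ and equality at some $(a,u)\in I$. In row $a$, the weighted odd entries outweigh the weighted even entries, and one weighted entry equals $m_a$. So some $u'\in O_a$ has $t_{\kappa(u')}z_{a,u'}\ge m_a/n$.

If the answer is true, $F_{s,B}$ stays eventually positive after all penalties are multiplied by $L$. By continuity, some $\xi$ of full support witnesses this. Take $m_a=1/\xi_a$. For $z\in K$ with $z\le w$ on $I$, the total reward under $\xi$ is at most $|I|$, and it covers every penalty. Hence $L\,\xi_at_{\kappa(u)}z_{a,u}\le|I|$ for all $u\in O_a$. This proves the claim.

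Now pass to logarithms. For $y\in\mathbb R^B$ and $\tau\in\mathbb R^{D+1}$, put $\omega_{(a',u')}=y_{a'}-\tau_{\kappa(u')}$ and
$$\varphi_\tau(y)_a=\max_{u\in O_a}\big(\tau_{\kappa(u)}+\pi_{(a,u)}(\omega)\big),\qquad\chi(\tau)=\inf_y\max_a\big(\varphi_\tau(y)_a-y_a\big).$$
By Lemma D.2, $\chi(\log t)-\log\Gamma(t)$ is bounded. Set
$$J=(2p(|B|+1))^{|B|+2},\qquad\tau_j^*=-(2J^2+1)^{D-j}.$$

**Claim 2.** *If the answer is true, then $\chi(\tau^*)\le-1/J$. Otherwise $\chi(\tau^*)\ge0$.*

Each $\varphi_\tau(y)_a$ is a minimum of maxima of linear forms in $(y,\tau)$. Their coefficients are multiples of $1/(2p)$ in $[-1,1]$, and their $y$-parts are probability vectors. Choosing one maximum for each $a$ writes $\chi$ as a minimum of finitely many linear programs in $|B|+1$ variables. Each program is feasible. Each is also bounded, as one sees from an action $a$ that minimizes $y_a$.

By duality and Cramer's rule, $\chi$ is a minimum of maxima of linear forms in $\tau$. Each form is an integer vector divided by a positive integer, with all these integers bounded by $J$ in absolute value.

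After clearing denominators, the difference of two such forms has integer coefficients bounded by $2J^2$. Its sign at $\tau^*$ is the sign of its nonzero term of least index. This is also its eventual sign at $\log t$. So a single form $f$ agrees with $\chi$ both at $\tau^*$ and eventually at $\log t$, and it has the same sign in the two places.

If the answer is true, Claim 1 makes this sign negative. Since $\tau^*$ is integral, $f(\tau^*)\le-1/J$. If the answer is false, $f(\log t)$ is eventually bounded below by a constant. Then $f$ is zero, or its term of least index tends to $+\infty$. Thus $f(\tau^*)\ge0$, which proves the claim.

It remains to approximate $\chi=\chi(\tau^*)$. Write $\varphi=\varphi_{\tau^*}$. This map is monotone and commutes with adding constants. By Cramer's rule, the infimum defining $\chi$ is attained at some $\hat y$ with $\|\hat y\|_\infty\le Y:=J\|\tau^*\|_1$. Let $y_\beta$ be the fixed point of $y\mapsto\varphi(\beta y)$. Then
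$$\chi\ \le\ (1-\beta)\max_a y_\beta(a)\ \le\ \chi+2(1-\beta)Y.$$
For the first inequality, use $\beta y_\beta$ in the definition of $\chi$. For the second, the vector $y'=\hat y+Y+\chi/(1-\beta)$ satisfies $\varphi(\beta y')\le y'$, so $y_\beta\le y'$.

Take $1-\beta=1/(8JY)$. All numbers have polynomial length, and the map preserves the cube of radius $2+\|\varphi(0)\|_\infty/(1-\beta)$. Fact 2.1 therefore gives $\chi$ within $3/(8J)$ in polynomial time. By Claim 2 this answers the query, and Theorem 3.5 completes the proof. ∎

## E Proof of Theorem 4.2

We use two standard bounds (Basu et al., 1996). Take an existential formula over the reals with integer polynomials of degree at most 2. There is an integer $M$, given by a fixed polynomial in the size of the formula, with these properties:

- The formula has a quantifier-free equivalent whose degrees and coefficient lengths are at most $2^M$.
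- If it is satisfiable, it has a solution with entries at most $2^{2^M}$ in absolute value.

We also use repeated squaring. For $z\ge0$ and $\gamma\in\{1/2,2\}$, the inequality $z'\ge\gamma^{2^h}z$ holds iff there are $z_0,\dots,z_h\ge0$ with
$$z_0=\gamma z,\qquad z_i^2\le z\,z_{i+1}\ \ (0\le i<h),\qquad z'\ge z_h.\tag{11}$$
These are second-order cone constraints, and hence also semidefinite ones.

**(Upper Bound)** By Theorem 3.5, it suffices to answer a query $(s,B,\kappa)$. Let
$$E=\{t:\ \exists\delta\in\mathcal P(s)\ \ \forall a\in B:\ \delta_a\cdot x_t^\kappa\le0\}.$$
The set $\mathcal P(s)$ is convex, and passing to its closure changes no infimum. So the minimax theorem gives $F_{s,B}(x)=\inf_\delta\max_{a\in B}\delta_a\cdot x$. By the dichotomy, eventually $t\notin E$ if the answer is true, and eventually $t\in E$ otherwise.

Writing a positive semidefinite matrix as $VV^{\top}$ describes $E$ by a formula of the kind above, with bound $M$. Put $M'=M+D+3$ and
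$$t_j^*=2^{-2^{M'(D-j+1)}}.$$
The eventual sign of a nonzero polynomial is the sign of its term with the lexicographically least exponent vector, read from $t_0$ to $t_D$.

For a polynomial in the quantifier-free formula, every other monomial at $t^*$ is at most $2^{2^M-2^{M'}}$ times this one. There are at most $(2^M+1)^{D+1}$ monomials, with integer coefficients at most $2^{2^M}$ in absolute value. So the same term determines the sign at $t^*$. Hence the answer is false iff $t^*\in E$.

To test this, introduce variables $\zeta_{a,u}\ge0$ and require:

- $\zeta_{a,u}\ge t^*_{\kappa(u)}\delta_a[u]$ when $\kappa(u)$ is even;
- $\delta_a[u]\ge\zeta_{a,u}/t^*_{\kappa(u)}$ when $\kappa(u)$ is odd;
- $\sum_{\kappa(u)\text{ even}}\zeta_{a,u}\le\sum_{\kappa(u)\text{ odd}}\zeta_{a,u}$ for each $a\in B$.

By (11), these constraints and $\delta\in\mathcal P(s)$ form one feasibility instance of polynomial size, of the same conic type as the input.

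**(Lower Bound)** Let $A(x)\succeq0$ be a rational linear matrix inequality. If it is feasible, it has a solution in the box $\|x\|_\infty\le2^{2^M}$ for a suitable $M$. This box is described by $-z\le x_i\le z$ and $1\ge2^{-2^M}z$, using (11). Choose a rational $L\ge\|A(0)\|$.

Build an RMDP in which one state moves to an absorbing target with probability $\gamma$ and otherwise stays in place. Allow those $\gamma\in[0,1]$ for which $A(x)+\gamma L\cdot\mathrm{Id}\succeq0$ has a solution in the box. This set is compact and contains 1.

If the given inequality is feasible, the environment always chooses $\gamma=0$, and the reachability value is 0. Otherwise $\gamma$ is bounded away from 0, and the target is reached almost surely. For second-order cone systems, write equations as pairs of inequalities and add the slack $\gamma L$ to every inequality, with $L$ large enough that $x=0$, $\gamma=1$ is feasible. ∎
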